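# On the Channel Dependence of the Convergence Speed of Spatially Coupled LDPC Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aref, Schmalen and ten Brink bounded the speed of the decoding wave of spatially coupled LDPC ensembles on the binary erasure channel (BEC). They conjectured that their bound holds for all binary memoryless symmetric channels of the same entropy $h$. We determine how much the speed of density evolution can vary among these channels.

For regular ensembles whose degrees tend to infinity at a fixed rate, with a coupling factor $w$ that grows faster than the degrees, we prove two bounds at every $h>0$ below the Shannon threshold. The BEC is strictly the slowest channel, and no channel is faster by more than a factor $O(\log(2/h))$. The binary symmetric channel shows that this order is best possible.

We also disprove the conjectured extension of their closed-form bound, even up to a constant factor. For every $\eta>0$ we construct a high-rate regular ensemble and a channel on which the speed is at least $\lfloor(1-\eta)w\rfloor$ for every $w$, while the BEC speed and the bound are $O(\eta w)$.

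## I. Introduction

Spatial coupling raises the belief propagation (BP) threshold of a low-density parity-check (LDPC) ensemble to its area threshold on binary memoryless symmetric (BMS) channels [2], [3]. Between the two thresholds, decoding proceeds as a wave that starts at the boundary of the chain. The speed of this wave determines the number of iterations.

The known bounds on the speed concern the BEC. Kudekar, Richardson and Urbanke proved that the wave exists and bounded its speed from below [4]. Aref, Schmalen and ten Brink gave two upper bounds, a profile-dependent bound $B_1$ and a looser closed-form bound $B_2$ [1]. These were adapted to window decoding in [5]. For general BMS channels, El-Khatib and Macris derived a formula for small speeds from a travelling-wave ansatz [6]. It involves the unknown shape of the wave.

In the simulations of the $(3,6)$ ensemble in [1, Sec. IV-A], the BEC is faster than the Gaussian channel and the binary symmetric channel (BSC) of equal entropy. This led to the conjecture that the BEC bound applies to every channel of that entropy. In that experiment the channels also have different area thresholds. For large degrees this difference disappears [2], and one can ask what the channel itself does to the speed.

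In this paper we answer that question for regular ensembles with large degrees and a still larger coupling factor. The speeds on channels of entropy $h$ lie between the BEC speed and $O(\log(2/h))$ times the BEC speed. Both bounds hold at any gap to capacity, with no small-speed approximation and no assumption that a travelling wave exists. At a fixed rate and small $h$, the ratio to the BEC speed is asymptotic to the entropy divided by the minimum mean-square error (MMSE) of the channel. We then give an ensemble with finite degrees on which $B_2$ fails by an arbitrarily large factor.

## II. Preliminaries

We recall the calculus of BMS densities, define the speed, and state the bound of [1].

### A. BMS Channels

The facts in this subsection can be found in [7, Ch. 4] and [3, Sec. II]. We identify a BMS density $\mathsf a$ with the law of $D=|\tanh(L/2)|$, where $L$ is the log-likelihood ratio (LLR). The densities $\Delta_0$ and $\Delta_\infty$ have $D=0$ and $D=1$. A BEC is a mixture of these two. We write $\mathsf b(d)$ for the BSC with $D=d$.

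We write $\mathsf a\preceq\mathsf a'$ if $\mathsf a'$ is degraded with respect to $\mathsf a$. Equivalently, $\mathbb E_{\mathsf a}(D-x)_+\ge\mathbb E_{\mathsf a'}(D-x)_+$ for all $x\in[0,1]$. In particular, $\mathbb E_{\mathsf a}D\ge d$ implies $\mathsf a\preceq\mathsf b(d)$.

The densities form a compact space under weak convergence, the order is closed, and monotone sequences converge. The variable and check node operations $\circledast$ and $\boxtimes$ are bilinear, continuous and monotone.

For $k\ge1$ let
$$M_k(\mathsf a)=\mathbb E D^{2k},\qquad N_k=1-M_k,\qquad \gamma_k=\frac1{2k(2k-1)\ln2}.$$
Then $\sum_k\gamma_k=1$, and $N_1$ is the MMSE. The moments $M_k$ and $\mathbb ED$ are multiplicative under $\boxtimes$. The Bhattacharyya parameter $\mathfrak B=\mathbb E\sqrt{1-D^2}$ is multiplicative under $\circledast$. The entropy series and the duality rule give
$$H(\mathsf a)=\sum_k\gamma_kN_k(\mathsf a),\qquad H(\mathsf a\circledast\mathsf a')=\sum_k\gamma_kN_k(\mathsf a)N_k(\mathsf a').\tag{1}$$
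Moreover,
$$N_1\le N_2\le\cdots,\qquad N_k\le kN_1,\qquad N_1\le H\le\mathfrak B\le\sqrt{N_1},\tag{2}$$
and $N_1=N_2$ only for a BEC. Since $M_k\ge M_1^k$, the BSC has the smallest MMSE at a given entropy.

### B. Spatially Coupled LDPC Ensemble

We consider the coupled ensemble of [1] with variable degree $l\ge3$, check degree $r$ and coupling factor $w$, on a one-sided infinite chain. For a channel $\mathsf c$ and a profile $\mathsf f=(\mathsf f_z)_{z\in\mathbb Z}$ of variable node output densities, put
$$\mathsf g_z=\Big(\frac1w\sum_{j=0}^{w-1}\mathsf f_{z-j}\Big)^{\boxtimes(r-1)},\quad \bar{\mathsf g}_z=\frac1w\sum_{j=0}^{w-1}\mathsf g_{z+j},\quad (\mathcal T\mathsf f)_z=\mathsf c\circledast\bar{\mathsf g}_z^{\circledast(l-1)}.\tag{3}$$
Density evolution (DE) keeps $\mathsf f^{(t)}_z=\Delta_\infty$ for $z\le0$. For $z\ge1$ it sets $\mathsf f_z^{(0)}=\mathsf c$ and $\mathsf f_z^{(t+1)}=(\mathcal T\mathsf f^{(t)})_z$.

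The densities $\mathsf f_z^{(t)}$ are non-decreasing in $z$ and non-increasing in $t$. For $z>t(w-1)$ they equal the $t$-th iterate $\mathsf f^{(t)}_\infty$ of the uncoupled ensemble.

Factoring a difference of powers in (3) gives
$$(\mathcal T\mathsf f)_{z+1}-(\mathcal T\mathsf f)_z=\frac{l-1}w\,\mathsf q_z\circledast(\mathsf g_{z+w}-\mathsf g_z),\tag{4}$$
where $\mathsf q_z$ is the average of $\mathsf c\circledast\bar{\mathsf g}_{z+1}^{\circledast i}\circledast\bar{\mathsf g}_z^{\circledast(l-2-i)}$ over $0\le i\le l-2$.

**Definition 1.** The lower and upper propagation speeds are
$$\underline v(\mathsf c)=\sup\{u\ge0: \lim_t H(\mathsf f^{(t)}_{\lfloor ut\rfloor})=0\},\qquad \overline v(\mathsf c)=\inf\{u>0:\liminf_tH(\mathsf f^{(t)}_{\lfloor ut\rfloor})>0\}.$$

We always have $\underline v\le\overline v$. If DE moves as a single wave, both are equal to its speed.

**Lemma 1.** If $N_1(\mathsf f_z)\le\xi$ for $z\le Z$, then $N_1((\mathcal T\mathsf f)_z)\le(r\xi)^{(l-1)/2}$ for $z\le Z-w$. Consequently, if $(r\xi)^{(l-1)/2}\le\xi/2$ and $N_1(\mathsf f_z^{(t)})\le\xi$ for all large $t$ and all $z\le ut-O(1)$, then $\underline v\ge u$.

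*Proof.* For $z\le Z-w$ we have $\mathfrak B(\bar{\mathsf g}_z)^2\le N_1(\bar{\mathsf g}_z)\le r\xi$. This gives the first claim. For the second, run $\lceil\sqrt t\rceil$ further iterations. Each one at least halves the bound on $N_1$ and loses $w$ positions. ∎

### C. Potential Function

On BEC$(h)$ the potential of the uncoupled ensemble is
$$U(x)=\frac{1-(1-x)^r}r-x(1-x)^{r-1}-\frac hl\big(1-(1-x)^{r-1}\big)^l.$$
For $h>\epsilon_{\rm BP}$, it increases up to the unstable fixed point $x_u$, decreases up to the forward fixed point $x_{\rm BP}$, and then increases again. The condition $h<\epsilon_{\rm MAP}$ is equivalent to $U(x_{\rm BP})>0$. The closed-form bound of [1, Thm. 2], stated there for large $w$ with a constant $1\le\alpha\le2$, is
$$B_2=\frac{\alpha w\,U(x_{\rm BP})}{2U(x_u)-U(x_{\rm BP})}.\tag{5}$$

## III. Bounds on the Convergence Speed

We first compare all channels of a given entropy for large degrees. We then turn to a fixed ensemble.

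### A. Ensembles with Large Degrees

Fix $\kappa\in(0,1)$ and any sequence of ensembles with
$$r\to\infty,\qquad l/r\to\kappa,\qquad\delta:=r/w\to0.$$
The design rate tends to $1-\kappa$, so $\kappa$ is the Shannon threshold. Every $h\in(0,\kappa)$ eventually lies between the BP and area thresholds [2]. The speeds turn out to be of order $w/r$, and we set
$$\underline V(\mathsf c)=\liminf\delta\,\underline v(\mathsf c),\qquad\overline V(\mathsf c)=\limsup\delta\,\overline v(\mathsf c).$$

The lower bound rests on the fact that the duality rule (1) becomes an inequality on every tail of the series.

**Lemma 2.** For all densities $\mathsf a,\mathsf a'$ and all $K\ge1$,
$$\sum_{k\ge K}\gamma_kN_k(\mathsf a\circledast\mathsf a')\le\sum_{k\ge K}\gamma_kN_k(\mathsf a)N_k(\mathsf a').$$
The inequality is strict if $K\ge2$ and neither density is a BEC.

*Proof:* Appendix A.

By (1), the case $K=2$ is the known soft-bit inequality (see [8], [9])
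$$N_1(\mathsf a\circledast\mathsf a')\ge N_1(\mathsf a)N_1(\mathsf a').\tag{6}$$
Below, $\gamma_{\rm E}=0.577\ldots$ is Euler's constant.

**Theorem 1 (Lower bound).** Let $0<h<\kappa$. On BEC$(h)$ we have $\underline V=\overline V=V_*$, where $V_*$ depends only on $h$ and $\kappa$ and satisfies
$$\ln(\kappa/h)\le hV_*\le\ln(\kappa/h)+\gamma_{\rm E}.$$
Every other BMS channel $\mathsf c$ of entropy $h$ has $\underline V(\mathsf c)>V_*$.

*Proof:* Appendix B.

The proof views each moment $N_k$ of the profile as an erasure wave. We shift these waves relative to each other so that they pass through a common level, and average them with the weights $\gamma_k$. Lemma 2 controls the effect of the shifts. Doing this at every level produces a moving profile that the BEC wave cannot overtake.

**Theorem 2 (Upper bound).** There is an absolute constant $C$ such that, for all $0<h<\kappa<1$ and every BMS channel $\mathsf c$ of entropy $h$,
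$$\overline V(\mathsf c)\le C\log_2(2/h)\,V_*.$$

*Proof:* Appendix C.

To see that the logarithm is needed, let $\beta(\theta)>0$ solve $\sum_k\gamma_ke^{-k\beta}=\theta$ for $0<\theta<1$. Note that $\beta(\theta)\ge\ln(\gamma_1/\theta)$.

**Theorem 3 (Tightness).** Let $\mathsf c$ have entropy $h\in(0,\kappa)$ and MMSE $\mu$. Then
$$\beta(h/\kappa)\le\mu\underline V(\mathsf c)\le\mu\overline V(\mathsf c)\le\ln(\kappa/\mu)+\gamma_{\rm E}.$$
For fixed $\kappa$ and $h\to0$, both $\underline V(\mathsf c)/V_*$ and $\overline V(\mathsf c)/V_*$ equal $(1+o(1))h/\mu$, uniformly in $\mathsf c$. Their supremum over channels of entropy $h$ is $(\frac14+o(1))\log_2(1/h)$, and the BSC attains this asymptotic value.

*Proof:* Appendix D.

If instead $h/\kappa$ is fixed, however close to one, the first inequality still shows that the BSC is faster than the BEC by a factor of order $\log(1/h)$ as $h\to0$.

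### B. An Ensemble with Fixed Degrees

For the sequences above, $B_2$ is of order $w$ while all speeds are of order $w/r$. A different construction is therefore needed to exceed $B_2$ itself.

**Theorem 4.** For every $\eta\in(0,\frac12)$ there are degrees $l<r$ and a BMS channel $\mathsf c$, of entropy $h\in(\epsilon_{\rm BP},\epsilon_{\rm MAP})$, on which uncoupled DE fails and such that, for every $w\ge2$,
$$\lfloor(1-\eta)w\rfloor\le\underline v(\mathsf c)\le\overline v(\mathsf c)\le w-1,$$
whereas on BEC$(h)$
$$\overline v\le\lfloor\eta w\rfloor\qquad\text{and}\qquad B_2\le\alpha\eta w.$$

*Proof:* Appendix E.

Thus no value of $\alpha$ makes $B_2$ a bound for all channels of entropy $h$. For $w<1/\eta$, the BEC speed is zero, while the wave on $\mathsf c$ advances by the largest possible amount, $w-1$ positions per iteration.

## IV. Numerical Values

Table I evaluates Theorems 1 and 3 at rate $1/2$, using $\beta(\theta)\ge\ln(\gamma_1/\theta)$. Each column compares BSC$(p)$ with the BEC of the same entropy.

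**Table I.** Proven bounds on the limiting speeds for $\kappa=1/2$.

| $p$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ |
|---|---|---|---|
| BEC: $V_*$ at most | 29.8 | 382 | 4348 |
| BSC: $\underline V$ at least | 37.7 | 864 | 13750 |
| Ratio at least | 1.26 | 2.26 | 3.16 |

## V. Conclusion

For regular ensembles with large degrees and $w\gg r$, the BEC speed is a lower bound for all channels of the same entropy. It is an upper bound only after multiplication by a factor of order $\log(2/h)$. For finite degrees, the bound $B_2$ of [1] can fail on another channel by any factor.

Theorems 1–3 are limit statements. We have not estimated the degree from which a given channel overtakes the BEC, and they do not contradict the simulations of the $(3,6)$ ensemble. We also leave open which channel is fastest at a fixed $h$ and $\kappa$.

## Appendix A: Proof of Lemma 2

By bilinearity, it suffices to treat $\mathsf a=\mathsf b(x)$ and $\mathsf a'=\mathsf b(y)$ with $x\ge y$. Let $J_k=N_k(\mathsf a)N_k(\mathsf a')-N_k(\mathsf a\circledast\mathsf a')$. If $x=1$ or $y=0$, all $J_k$ vanish. Assume $0<y\le x<1$.

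Under $\mathsf a\circledast\mathsf a'$, the variable $D$ equals $u_\pm=(x\pm y)/(1\pm xy)$ with probability $\omega_\pm=(1\pm xy)/2$. Hence
$$J_k=\omega_+u_+^{2k}+\omega_-u_-^{2k}-x^{2k}-y^{2k}+(xy)^{2k},$$
where $u_-<x<u_+$ and $\omega_+u_++\omega_-u_-=x$. We claim that $J_k\ge0$ implies $J_{k'}>0$ for all $k'>k$.

**i) $u_-\ge y$.** Taylor's formula at $x$ gives a non-negative function $\chi\not\equiv0$, independent of $k$, such that
$$\frac{J_k}{ky^{2k}}=2(2k-1)\int_{u_-}^{u_+}\Big(\frac uy\Big)^{2k}\frac{\chi(u)}{u^2}\,du-\frac{1-x^{2k}}k.$$
The right side is strictly increasing in $k$, which proves the claim.

**ii) $u_-<y$.** Regard $J_k$ as an exponential sum in a real variable $k$, omitting the term in $u_-$ if $u_-=0$. Ordered by their bases, its coefficients change sign twice. By Descartes' rule for exponential sums, it has at most two real zeros, counted with multiplicity.

The sum is positive for large $|k|$ and is at most $0$ at $k=0$. So one zero lies in $(-\infty,0]$ and at most one lies in $(0,\infty)$. This proves the claim.

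By (1), $\sum_k\gamma_kJ_k=0$. Let $K\ge2$. If $J_{K-1}\ge0$, every term with $k\ge K$ is positive. Otherwise every term with $k<K$ is negative. In both cases $\sum_{k\ge K}\gamma_kJ_k>0$. ∎

## Appendix B: Proof of Theorem 1

We use two continuum objects. A *barrier* bounds the BEC speed from above. A *front* describes the channel $\mathsf c$ at its own speed. We show that every front yields a barrier.

A **barrier** for $(h,v)$, with $v\ge0$, is a non-decreasing function $F:\mathbb R\to[0,\infty)$, $F\not\equiv0$, such that $Y(s)=\int_{-\infty}^sF$ is finite and, for all $s$,
$$F(s)\le he^{-\kappa W(s+v)},\qquad\text{where } W(s)=\int_s^\infty e^{-Y(u)}du.\tag{7}$$
Define $V_*$ as the infimum of the $v$ for which a barrier exists. As $s\to-\infty$ we have $W(s)\sim|s|$, so $F$ and $Y$ decay exponentially.

**Lemma 3.**

i) $hV_*\le\ln(\kappa/h)+\gamma_{\rm E}$.

ii) $\overline V({\rm BEC}(h))\le V_*$.

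iii) If $v>0$ and a barrier satisfies (7) strictly on a set of positive measure, then $V_*<v$.

*Proof.* **i)** Take $F(s)=h\exp(-e^{-hs})$. If $\Gamma$ is a standard Gumbel variable, then $Y(s)=\mathbb E(hs-\Gamma)_+\ge hs-\gamma_{\rm E}$. Thus $W(s)\le e^{\gamma_{\rm E}-hs}/h$, and (7) holds for $hv=\ln(\kappa/h)+\gamma_{\rm E}$.

**ii)** Let $F$ be a barrier for $(h,v)$ and let $v'>v$. We first cut off its left tail.

Since $Y$ is convex, $We^Y$ is non-increasing. So $-(\ln W)'$ is non-decreasing, and for $s\ge-K$,
$$\ln\frac{W(s+v)}{W(s+v')}\ge\frac{(v'-v)e^{-Y(-K)}}{W(-K)}\sim\frac{v'-v}K\qquad(K\to\infty).$$
The function $F_K=F\mathbf 1_{(-K,\infty)}$ has $W_K=e^{Y(-K)}W$ on $[-K,\infty)$, and $Y(-K)$ is exponentially small in $K$. Hence, for a large $K$ and all $\lambda<1$ close to one, $W_K(s+v')\le\lambda W(s+v)$ for $s\ge-K$. It follows that $s\mapsto\lambda F_K(\lambda s-K)$ is a barrier for $(\lambda h,v'/\lambda)$.

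We may therefore assume that $F$ vanishes on $(-\infty,0]$ and is a barrier for $(h',v)$, where $h'<h$ and $v$ is arbitrarily close to $V_*$.

Consider the erasure profile $\varphi_z=F(\delta z)$ and the shift $I=\lceil v/\delta\rceil+1$. The erasure probability entering the checks at $z$ is at least $Y(\min\{\delta z,r\})/r$. Using $(1-x)^{r-1}\le e^{1/r-rx}$, we get
$$M_1(\bar{\mathsf g}_{z+I})\le e^{1/r}\Big(\frac{W(\delta z+v)}r+e^{-Y(r)}\Big).$$
Here $Y(r)$ grows linearly in $r$, and $W(\delta z+v)\le W(0)$ for $z\ge1$. So for large $r$, uniformly in $z\ge1$,
$$(\mathcal T\varphi)_{z+I}\ge he^{-\kappa W(\delta z+v)-o(1)}\ge\varphi_z.$$
By induction, the erasure probability of DE at position $z$ and time $t$ is at least $\varphi_{z-tI}$. Thus $\overline v\le I$, and $\delta I\to v$.

**iii)** Let $F_1$ be the right side of (7), with associated functions $Y_1$ and $W_1$. Then $Y_1\ge Y$, and $Y_1\ge Y+a$ on $[S,\infty)$ for some $a>0$ and some $S$. Also $Y_1$ is $h$-Lipschitz. For $\xi>0$ this gives
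$$W_1(s-\xi)\le\begin{cases}e^{h\xi-a}W(s),&s\ge S,\\ W(s)-(1-e^{-a})W(S)+\xi,&s\le S.\end{cases}$$
For small $\xi$ both bounds are at most $W(s)$. So $F_1$ is a barrier for $(h,v-\xi)$. ∎

A **front** of speed $v\ge0$ for $\mathsf c$ is a non-decreasing family of densities $\mathsf f(s)$, $s\in\mathbb R$, not identically $\Delta_\infty$, with the following properties. We write $f_k(s)=N_k(\mathsf f(s))$.

- Each $\mathsf f(s)$ has the form $\mathsf c\circledast\mathsf e$ for some density $\mathsf e$.
- The integrals $y_k(s)=\int_{-\infty}^sf_k$ are finite, and there are densities $\mathsf g(s)$ with $M_k(\mathsf g(s))=e^{-y_k(s)}$.
- For all $k$ and $s$,
$$N_k(\mathsf c)-f_k(s)\ge\kappa\int_s^\infty\big[f_k(u)-N_k(\mathsf f(u)\circledast\mathsf g(u+v))\big]du.\tag{8}$$

The integrand in (8) is non-negative.

**Lemma 4.** If $v=\underline V(\mathsf c)$ is finite, then $\mathsf c$ has a front of speed $v$.

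*Proof.* Pass to a subsequence with $\delta\underline v\to v$. Put $I=\lfloor\underline v\rfloor+1$, so that $\delta I\to v$. We adapt the moving-frame recursion of Weinberger [10].

*A fixed point in the moving frame.* The functions $x\mapsto\mathbb E(D-x)_+$ are exactly the convex functions on $[0,1]$ that vanish at $1$ and have slopes in $[-1,0]$. This class is closed under maxima. So any two densities have a greatest lower bound, denoted by $\wedge$.

Let $\xi=2^{1-l}$ and $\mathsf b=\mathsf b(1-\xi)$. Then $N_1(\mathsf b)\le2\xi$, and $N_1(\mathsf a)\le\xi$ implies $\mathsf a\preceq\mathsf b$. Starting from $\mathsf a^{(0)}\equiv\mathsf c$, define
$$\mathsf a_z^{(t+1)}=\begin{cases}(\mathcal T\mathsf a^{(t)})_{z+I},&z\ge1,\\(\mathcal T\mathsf a^{(t)})_{z+I}\wedge\mathsf b,&z\le0.\end{cases}$$
These profiles are non-decreasing in $z$ and non-increasing in $t$. Their limit satisfies $\mathsf a_z\preceq(\mathcal T\mathsf a)_{z+I}$, with equality for $z\ge1$. It also satisfies $\mathsf a_z\preceq\mathsf b$ for $z\le0$.

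We claim that, for large $r$, $N_1(\mathsf a_z)>1/(8r)$ for some $z$. Suppose not. Then from some time $t_0\ge1$ on, $N_1(\mathsf a_z^{(t)})\le1/(4r)$ for $z\le I+w$. By Lemma 1, the operation $\wedge\,\mathsf b$ has no effect from then on.

Since $\mathsf a_z^{(t_0)}=\mathsf f_\infty^{(t_0)}$ for $z>t_0w$, we have $\mathsf f_z^{(t_0)}\preceq\mathsf a^{(t_0)}_{z+t_0w}$ for all $z$. By induction,
$$\mathsf f_z^{(t_0+t)}\preceq\mathsf a^{(t_0+t)}_{z+t_0w-tI}.$$
The right side has $N_1\le2\xi$ for $z\le tI-t_0w$. Lemma 1 then gives $\underline v\ge I$, a contradiction.

*The limit.* Let $\mathsf g_z,\bar{\mathsf g}_z,\mathsf q_z$ be associated with the profile $\mathsf a$. For $z\le0$ we have $N_1(\mathsf g_z)\le2r\xi$, which tends to zero. By the claim and $1-e^{-1/8}>1/9$, we have $N_1(\mathsf g_z)>1/9$ for large $z$. Let $z_0$ be the last position with $N_1(\mathsf g_z)\le1/9$, and put $z(s)=z_0+\lceil s/\delta\rceil$.

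Apply Helly's theorem to each moment. Along a subsequence, $\mathsf a_{z(s)}$ converges to a density $\mathsf f(s)$ for every $s$.

Since $\mathfrak B(\mathsf g_z)\le1/3$ for $z\le z_0$,
$$N_1(\mathsf a_z)\le\exp\Big(-\tfrac23(l-1)\min\{1,(z_0-I-z)_+/w\}\Big).$$
Thus $N_1(\mathsf a_{z(s)})\le O(e^{\kappa s/2})+e^{-\kappa r/2}$ for $s\le0$, uniformly in large $r$. With $s'=\delta\lceil s/\delta\rceil$, this tail bound and (2) give
$$M_k(\mathsf g_{z(s)})=\Big(1-\frac1r\int_{s'-r}^{s'}N_k(\mathsf a_{z(u)})\,du\Big)^{r-1}\to e^{-y_k(s)},$$
with $y_k(s)$ finite. So $\mathsf g_{z(s)}\to\mathsf g(s)$, and likewise $\mathsf g_{z(s)+I}\to\mathsf g(s+v)$.

By the choice of $z_0$, $y_1(s)>0$ for $s>0$. Hence $\mathsf f\not\equiv\Delta_\infty$, and $\mathsf g(s)\to\Delta_0$ as $s\to\infty$. A window of $w$ positions has rescaled length $r\to\infty$. By monotonicity, both $\mathsf g_{z(s)+I+w}$ and $\bar{\mathsf g}_{z(s)+I}$ therefore tend to $\Delta_0$ for each fixed $s$.

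Fix $s$ with $\mathsf f(s)\ne\Delta_\infty$. Eventually $z(s)\ge1$, so $\mathsf a_z=(\mathcal T\mathsf a)_{z+I}$ for all $z\ge z(s)$. By compactness, $\mathsf f(s)$ has the form $\mathsf c\circledast\mathsf e$. For these $z$ we also have
$$\mathsf a_z\preceq\mathsf q_{z+I}\circledast\bar{\mathsf g}_{z+I}\preceq\mathsf a_{z+1}.$$
Hence $\mathsf q_{z(u)+I}\to\mathsf f(u)$ at every continuity point $u>s$ of $\mathsf f$, that is, for all but countably many $u>s$.

Now use (4) to express $N_k(\mathsf a_{z+1})-N_k(\mathsf a_z)$, and sum over $z\ge z(s)$. The terms are non-negative, and their sum is at most $N_k(\mathsf c)-N_k(\mathsf a_{z(s)})$. Since $(l-1)/w\sim\kappa\delta$, Fatou's lemma gives (8).

The integrand vanishes where $\mathsf f(u)=\Delta_\infty$, so (8) extends to the remaining $s$ by monotone convergence. ∎

**Lemma 5.** Let $\mathsf c$ have entropy $h\in(0,\kappa)$ and a front of speed $v$. Then
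$$\sum_k\gamma_ke^{-vN_k(\mathsf c)}\le h/\kappa.\tag{9}$$
Moreover $v\ge V_*$, and $v>V_*$ if $\mathsf c$ is not a BEC.

*Proof.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be real numbers. Use (8) at $s=\sigma_k$ and sum with the weights $\gamma_k$. For each $u$, the set $\{k:\sigma_k<u\}$ is empty or a tail. Applying Lemma 2 under the integral gives
$$h-\sum_k\gamma_kf_k(\sigma_k)\ge\kappa\sum_k\gamma_k\int_{\sigma_k}^\infty f_k(u)e^{-y_k(u+v)}du.\tag{10}$$
Take all $\sigma_k$ equal and let them tend to $-\infty$. Since $y_k(u+v)\le y_k(u)+vN_k(\mathsf c)$ and $\int f_ke^{-y_k}=1$, we obtain (9). In particular $v>0$.

*Aligning the moments.* Each $y_k$ is convex and non-decreasing, with limits $0$ and $\infty$. For $\zeta>0$, let $s_k(\zeta)$ be the unique point at which $y_k=\zeta$. By (2), $s_k(\zeta)$ is non-increasing in $k$. For $\tau\ge0$ define
$$G(\zeta,\tau)=\sum_k\gamma_k\,y_k(s_k(\zeta)-\tau).$$
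This function is continuous and non-decreasing in $\zeta$, and Lipschitz in $\tau$. It satisfies $0\le G(\zeta,\tau)\le G(\zeta,0)=\zeta$. Put
$$\psi(y)=h-\kappa\int_0^\infty\big(G(\zeta,v)-y\big)_+e^{-\zeta}d\zeta.$$

Writing $e^{-y}=\int_y^\infty e^{-\zeta}d\zeta$ and exchanging the integrals, we find
$$\int_\sigma^\infty f_k(u)e^{-y_k(u+v)}du=\int_0^\infty\big(y_k(s_k(\zeta)-v)-y_k(\sigma)\big)_+e^{-\zeta}d\zeta.$$
By convexity of $(\cdot)_+$, inequality (10) therefore implies
$$\sum_k\gamma_kf_k(\sigma_k)\le\psi\Big(\sum_k\gamma_ky_k(\sigma_k)\Big).$$
Choose $\sigma_k=s_k(\zeta)-\tau$. At $\tau=0$ the left side is positive, so $\psi>0$ on $(0,\infty)$. For almost every $\tau\ge0$ we get
$$-\partial_\tau G(\zeta,\tau)\le\psi(G(\zeta,\tau)).\tag{11}$$

*The barrier.* The function $\psi$ is non-decreasing and Lipschitz, and tends to $h$. Let $\Theta(y)=\int_1^y dx/\psi(x)$ and $s_0=\Theta(0+)\ge-\infty$. For $s>s_0$ put $Y=\Theta^{-1}$ and $F=Y'=\psi(Y)$. For $s\le s_0$ put $Y=F=0$. Then $F$ is non-decreasing, $Y(s)=\int_{-\infty}^sF$, and $F(\infty)=h$.

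Fix $s>s_0$ and let $\zeta=Y(s+v)$. By (11), $\Theta(G(\zeta,\tau))\ge s+v-\tau$ as long as $G$ is positive. Hence $G$ stays positive for $\tau\le v$, and
$$G(Y(s+v),v)\ge Y(s).\tag{12}$$
For almost every $s>s_0$ it follows that
$$(\ln F)'(s)=\psi'(Y(s))=\kappa\int_0^\infty\mathbf 1\{G(\zeta,v)\ge Y(s)\}e^{-\zeta}d\zeta\ge\kappa e^{-Y(s+v)}.\tag{13}$$
Integrating from $s$ to $\infty$ gives (7). So $F$ is a barrier, and $v\ge V_*$.

*Strictness.* Suppose $\mathsf c$ is not a BEC. The formula for $u_+$ in Appendix A shows that $\mathsf c\circledast\mathsf e$ is not a BEC unless $\mathsf e=\Delta_\infty$. Thus $f_2>f_1$ wherever $f_1>0$, and $y_2>y_1$ wherever $y_1>0$. Consequently $s_2(\zeta)<s_1(\zeta)$. Also, neither $\mathsf f(u)$ nor $\mathsf g(u+v)$ is a BEC when $y_1(u)>0$.

For small $\tau$ we have $y_1(\sigma_1)>0$. Lemma 2 with $K=2$ is then strict for all $u$ just below $\sigma_1$. So (10) and (11) are strict for small $\tau$, which makes (12) strict. By continuity of $G(\cdot,v)$, (13) and (7) are strict too. Lemma 3 iii) gives $V_*<v$. ∎

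Lemmas 4 and 5 give $\underline V(\mathsf c)\ge V_*$ for every channel of entropy $h$, strictly unless it is the BEC. This is trivial if $\underline V(\mathsf c)=\infty$. Together with Lemma 3 ii), it shows that $\underline V=\overline V=V_*$ on the BEC. Finally, (9) for the BEC gives $hV_*\ge\ln(\kappa/h)$, and Lemma 3 i) gives the upper estimate. ∎

## Appendix C: Proof of Theorem 2

Put $\theta=h/\kappa$ and $\mu=N_1(\mathsf c)$. For the DE profile at time $t$, write
$$f^t_{k,z}=N_k(\mathsf f_z^{(t)}),\qquad m^t_{k,z}=M_k(\mathsf g_z),\qquad d^t_{k,z}=\frac{m^t_{k,z}-m^t_{k,z+w}}w.$$
Note that $d^t_{k,z}=M_k(\bar{\mathsf g}_z)-M_k(\bar{\mathsf g}_{z+1})\in[0,1/w]$. The terms $o(1)$ below refer to $r\to\infty$ and are uniform in $t$ and $z$.

By (6) and induction, $N_1(\mathsf f_\infty^{(t)})\ge\mu/2$ for all $t$ when $r$ is large. Then (1) and (6) give
$$H(\mathsf f_\infty^{(t)})\ge h\big(1-l(1-\mu/2)^{r-1}\big)=h-o(1).$$

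**i) Variable nodes.** We show that, for $z\ge1$,
$$h-H(\mathsf f_z^{(t+1)})\le l\sum_k\gamma_k\sum_{i\ge z}f^{t+1}_{k,i+1}d^t_{k,i}+o(1).\tag{14}$$
Let $\mathsf q'_i=\mathsf c\circledast\bar{\mathsf g}_{i+1}^{\circledast(l-2)}\succeq\mathsf q_i$. By (4) and (1), inequality (14) holds with $N_k(\mathsf q_i')$ in place of $f^{t+1}_{k,i+1}$. It remains to bound the contribution of $e_{k,i}=N_k(\mathsf q'_i)-f^{t+1}_{k,i+1}\ge0$.

By (1), the decrements of $j\mapsto H(\mathsf c\circledast\bar{\mathsf g}_{i+1}^{\circledast j})$ are non-increasing. Hence $\sum_k\gamma_ke_{k,i}\le1/(l-1)$. By (2),
$$e_{k,i}\le k\exp\big(-(l-2)M_k(\bar{\mathsf g}_{i+1})/2\big).$$
So $e_{k,i}\le l^{-2}$ whenever $M_k(\bar{\mathsf g}_{i+1})\ge\tau_k:=2\ln(kl^2)/(l-2)$. Over the other $i$, the numbers $d^t_{k,i}$ sum to at most $\tau_k+1/w$. Therefore
$$l\sum_{k,i}\gamma_ke_{k,i}d^t_{k,i}\le\frac1l+\sum_k\min\Big\{\gamma_k,\frac1{l-1}\Big\}\,l\Big(\tau_k+\frac1w\Big)=O\Big(\frac{\ln l}{\sqrt l}\Big).$$
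This proves (14).

**ii) Check nodes.** Fix $k$ and $t$, and let $x_j=\frac1w\sum_{i=0}^{w-1}f^t_{k,j-i}$ and $m_j=m^t_{k,j}=(1-x_j)^{r-1}$. Exchanging sums and using $x_{j+1}-x_j\le1/w$,
$$\sum_{i\ge z}f^t_{k,i+1}d^t_{k,i}\le\sum_{j\ge z}x_{j+1}(m_j-m_{j+1})\le\frac1w+\int_{x_z}^1(r-1)x(1-x)^{r-2}dx.$$
The integral equals $m_z(1+(r-1)x_z)/r$, which is at most $m_z(1-\ln m_z)/r$. Since $m_z\le m^t_{1,z}$, we obtain
$$\sum_{i\ge z}f^t_{k,i+1}d^t_{k,i}\le\frac1w+\frac1r\min\Big\{1,2\sqrt{m^t_{1,z}}\Big\}.\tag{15}$$
Combine (14), (15) and $f^{t+1}\le f^t$. For large $r$ and $z\ge1$,
$$H(\mathsf f_z^{(t+1)})\le h/2\quad\Longrightarrow\quad m^t_{1,z}\ge\theta^2/17.\tag{16}$$

**iii) A bound for small $\theta$.** Let $\nu$ be the MMSE of the BSC of entropy $h/2$. Every density of entropy at least $h/2$ has $N_1\ge\nu$. Let $Z_t$ be the last position with $H(\mathsf f_z^{(t)})\le h/2$. For $z>Z_t$,
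$$m^t_{1,z}\le\exp\big(-(r-1)\nu\min\{1,(z-Z_t)/w\}\big).$$
By (16), $Z_{t+1}-Z_t\le w\ln(17/\theta^2)/((r-1)\nu)$ for large $r$. Hence
$$\nu\overline V\le\ln(17/\theta^2).\tag{17}$$

**iv) A bound for $\theta$ near one.** Let $0<u<\overline v$. There are times $T\to\infty$ with $H(\mathsf f^{(T)}_{\lfloor uT\rfloor})\to0$. In particular, $H(\mathsf f_1^{(t)})\le1/r$ from some time $t_1$ on. Use (14) and (15) at $z=1$, and drop the non-negative terms with $k\ge2$. For $t\ge t_1$,
$$l\gamma_1\sum_{i\ge1}\big(f^t_{1,i+1}-f^{t+1}_{1,i+1}\big)d^t_{1,i}\le\kappa-h+o(1).\tag{18}$$

Fix a large such $T$ and a position $i$ with $Z_{t_1}<i\le uT-1$. Consider the times $t$ at which
$$H(\mathsf f_{i+1}^{(t+1)})\le h/2\qquad\text{and}\qquad f^t_{1,i+1}\ge\nu/2.$$
They form an interval in $[t_1,T)$. Over the corresponding iterations, $f_{1,i+1}$ falls from at least $\nu$ to below $\nu/2$. At each such time, (16) gives $m^t_{1,i}\ge\theta^2/17$, while $m^t_{1,i+w}\le(1-\nu/2)^{r-1}$. So $d^t_{1,i}\ge\theta^2/(18w)$ for large $r$.

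Sum (18) over $t_1\le t<T$, divide by $T$, and let $T\to\infty$. This gives $l\gamma_1u\nu\theta^2/(36w)\le\kappa-h+o(1)$, and hence
$$\nu\overline V\le50(1-\theta)/\theta^2.\tag{19}$$

Using (17) for $\theta\le\frac12$ and (19) otherwise, we get $\nu\overline V\le200\ln(1/\theta)\le200\,hV_*$.

Finally, let $p\le\frac12$ be the crossover probability of the BSC of entropy $h/2$. Then $h/2\le p\log_2(e/p)$ and $\nu\ge2p$, and (2) gives $p\ge h^2/16$. Thus
$$h/\nu\le6\log_2(2/h).\tag{20}$$
The theorem follows with $C=1200$. ∎

## Appendix D: Proof of Theorem 3

By (6) and induction, $N_1(\mathsf f_z^{(t)})$ is at least the erasure probability of DE on BEC$(\mu)$. This is the soft-bit comparison of [8], [9], applied to the coupled chain. Hence $\overline v(\mathsf c)\le\overline v({\rm BEC}(\mu))$, and Theorem 1 gives the upper bound. The lower bound follows from Lemma 4, (9) and $N_k(\mathsf c)\le k\mu$.

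Since $\nu\le\mu\le h$, (20) shows that $\ln(1/\mu)\sim\ln(1/h)$ as $h\to0$, uniformly in $\mathsf c$. For fixed $\kappa$, each of $\mu\underline V$, $\mu\overline V$ and $hV_*$ is therefore $(1+o(1))\ln(1/h)$. The ratio $h/\mu$ is largest for the BSC, for which $h\sim p\log_2(1/p)$ and $\mu\sim4p$. ∎

## Appendix E: Proof of Theorem 4

We use the familiar idea of matching EXIT curves [7], but vary the channel in place of the degree distribution. A mixture of BSCs is decoded by uncoupled BP almost at capacity. A small erasure component blocks uncoupled decoding, and a fast wave removes it.

**i) Construction.** The mean LLR of $\mathsf b(d)$ is $d\ln\frac{1+d}{1-d}$. Let $\phi(y)$ be this quantity at $d=e^{-2y}$. The function $\phi$ is decreasing, and
$$\int_0^\infty\phi(y)\,dy=\frac12\int_0^1\ln\frac{1+x}{1-x}\,dx=\ln2.$$
Using a lower Riemann sum, choose $0=y_0<y_1<\dots<y_n$ and $0<\lambda_j<\phi(y_j)$ such that
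$$\theta:=\frac1{\ln2}\sum_{j=1}^n\lambda_j(y_j-y_{j-1})\in(1-\eta,1).$$
Fix $\Lambda>\max_j\lambda_j$ and $1<b<1/(1-\eta/2)$. For large $l$, put
$$r=\lceil e^{\Lambda l}\rceil,\qquad p_j=e^{-\lambda_jl},\qquad\pi_j=\frac{y_j-y_{j-1}}{rp_j},\qquad\epsilon=\frac{b\ln l}r,$$
and
$$\mathsf c=\epsilon\Delta_0+\sum_j\pi_j\,{\rm BSC}(p_j)+\Big(1-\epsilon-\sum_j\pi_j\Big)\Delta_\infty.$$
Since $\epsilon$ and the $\pi_j$ tend to zero, this is a BMS channel. Its entropy is $h=(\theta+o(1))l/r$. All asymptotic estimates below refer to $l\to\infty$ and are uniform in $w$, $t$ and $z$.

**ii) Uncoupled DE fails.** We have $\mathsf c\succeq{\rm BEC}(\epsilon)$. Fix $1<b'<b$. Since $l(1-\epsilon/b')^{r-1}\to0$, uncoupled DE on BEC$(\epsilon)$ never falls below $\epsilon/b'$. So it fails on $\mathsf c$ as well, and $\overline v(\mathsf c)\le w-1$.

**iii) The erasures are removed quickly.** Write $\mathsf f_z^{(t)}=\mathsf c\circledast\mathsf e_z^{(t)}$, where $\mathsf e_z^{(t)}$ is the extrinsic density, taken to be $\Delta_\infty$ for $z\le0$. Let $I=\lfloor(1-\eta)w\rfloor$. We show by induction on $t$ that
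$$\mathfrak B(\mathsf e_z^{(t)})\le1/l\qquad\text{for }z\le It.\tag{21}$$
This is clear for $t=0$. If it holds at time $t$, then $N_1(\mathsf f_z^{(t)})$ is $O(1/r)$ for $z\le It$, and at most $\epsilon+O(1/r)$ everywhere. Hence, for a constant $c_0>0$,
$$M_1(\mathsf g_z)\ge c_0\,l^{-b(1-\eta/2)}\qquad\text{for }z\le It+(1-\eta/2)w.$$
For $z\le I(t+1)$, at least a fraction $\eta/2$ of the terms in $\bar{\mathsf g}_z$ satisfy this bound. By (2),
$$\mathfrak B(\mathsf e_z^{(t+1)})\le\exp\Big(-\frac{\eta c_0}4(l-1)\,l^{-b(1-\eta/2)}\Big)\le\frac1l.$$
This proves (21).

**iv) The errors are removed behind the wave.** Let $P=(1-\mathbb ED)/2$ denote the error probability. By (21), $rP(\mathsf f_z^{(t)})\le y_n+o(1)$ for $z\le It$.

Suppose that at some time $rP(\mathsf f_z)\le y_j+o(1)$ for $z\le Z$, where $j\ge1$. Choose constants $d<e^{-2y_j}$ and $\lambda'$ with
$$\max_{i\ge j}\lambda_i<\lambda'<d\ln\frac{1+d}{1-d}.$$
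Since $\mathbb ED$ is multiplicative at check nodes, $\bar{\mathsf g}_z\preceq\mathsf b(d)$ for $z\le Z-w$.

Let $S$ be a sum of $l-1$ independent LLRs of $\mathsf b(d)$. Consider the rule that follows the sign of $S$ if $|S|>\lambda'l$, and follows the channel otherwise. For $i\ge j$ it gives
$$P\big({\rm BSC}(p_i)\circledast\mathsf b(d)^{\circledast(l-1)}\big)\le p_i\Pr\{S\le\lambda'l\}+\Pr\{S<-\lambda'l\}=o(p_i).$$
Here we used the law of large numbers, and Markov's inequality with $\mathbb Ee^{-S}=1$.

The erasure component contributes at most $\epsilon\,\mathfrak B(\mathsf b(d))^{l-1}=o(1/r)$ to the error probability. The components with $i<j$ contribute at most $y_{j-1}/r$. So one iteration later, $rP(\mathsf f_z)\le y_{j-1}+o(1)$ for $z\le Z-w$.

After $n$ such steps, $N_1(\mathsf f_z^{(t+n)})\le4P(\mathsf f_z^{(t+n)})=o(1/r)$ for $z\le It-nw$. Lemma 1 with $\xi=e^{-3\Lambda}/r$ gives $\underline v(\mathsf c)\ge I$.

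**v) The BEC is slow.** On BEC$(h)$, suppose the erasure probability is at least $h/2$ at all positions beyond $Z$. The checks beyond $Z+\lfloor\eta w\rfloor$ then receive an erasure probability of at least $\eta h/2$. Since $l(1-\eta h/2)^{r-1}\to0$, the next iterate is at least $h/2$ beyond $Z+\lfloor\eta w\rfloor$. Hence $\overline v\le\lfloor\eta w\rfloor$. The same argument shows that $h>\epsilon_{\rm BP}$ and $h/2\le x_{\rm BP}\le h$.

It follows that $rU(x_{\rm BP})\to1-\theta>0$, so $h<\epsilon_{\rm MAP}$. Moreover, $rU\le1$ everywhere, and $rU(\frac{\ln l}{2r})\to1$. Since $x_u$ maximizes $U$ on $[0,x_{\rm BP}]$, we get $rU(x_u)\to1$. By (5),
$$\frac{B_2}{\alpha w}\to\frac{1-\theta}{1+\theta}<\eta.$$
Any sufficiently large $l$ therefore has all the stated properties. ∎
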